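# HOW MANY TEAMS MUST BE EVALUATED? A SPECTRAL COST LAW FOR EVERY INTERACTION GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pairwise model describes exponentially many agent teams with few parameters, but model error limits extrapolation from the teams actually tested. We determine the resulting evaluation cost for every interaction graph, over all adaptive procedures. Let $h$ be the number of roles and $K\ge3$ the ratio of requested half-width to model error. Let $m_G(K)$ be the largest number of edges in a subgraph of spectral radius at most $K$. Up to a polynomial factor in the model dimension, simultaneous evaluation costs as much as $\exp\Theta\big((h+m_G(K))/K^2\big)$ single-team evaluations, at all preparation and observation prices. The constants are universal, a small semidefinite program approximates the graph parameter, and uniformly random teams attain the bound. The lower bound on prepared teams also holds for selecting one near-best team. The main step is a Remez inequality for quadratic polynomials supported on an arbitrary graph. We obtain exact exponents for complete models of every fixed order, complete bipartite graphs, and graphs of small spectral radius.

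## 1 INTRODUCTION

With $h$ roles and two policies per role there are $2^h$ teams. Anonymous (2026) asks which of them must be evaluated when their values lie within $\eta$ of an interaction model and each is wanted to within $\epsilon$. That paper finds when direct evaluation is optimal under a fixed Hoeffding certificate. Below this boundary it solves the four-role path at two allowances by checking every support. It leaves open how many teams a large catalogue needs and how that number depends on the graph.

General results on misspecified linear models do not settle this. In dimension $d$, nearly $d$ queries suffice when $K=\epsilon/\eta$ is of order $\sqrt d$, and some feature matrices need $\exp\Omega(d/K^2)$ queries (Du et al., 2020; Lattimore et al., 2020). For a complete graph and fixed $K$, the latter number exceeds the size of the catalogue. Dimension is therefore the wrong parameter, and we identify the right one.

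First, we prove a cost law for every graph. The exponent counts the roles together with the edges of a largest subgraph whose spectral radius is at most $K$. The lower bound allows randomization, adaptive sampling, and nonlinear inference. Graphs with equally many roles and parameters can have exponents of different polynomial order.

Second, we prove the inequality behind the law. A pairwise function with a high peak must exceed the error allowance on some fraction of the catalogue. We show that an unweighted subgraph makes this fraction as small as possible, up to a constant in the exponent. Unequal coefficients and cancellation between signs gain nothing more.

Third, we compute exact exponents for three families. For example, a complete pairwise model with $\eta=\epsilon/10$ requires $M^{\theta+o(1)}$ of its $M=2^h$ teams, where $\theta\approx0.15$.

## 2 Evaluation Target and Minimax Cost

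The catalogue is $\{-1,+1\}^h$, with uniform law $\mu$ and norms $\|f\|_p$ taken under $\mu$. An *interaction model* $\mathcal Q$ is the span of $d\ge2$ monomials $\prod_{i\in J}z_i$, including the constant. A graph $G=([h],E)$ gives

$$\mathcal Q_G=\operatorname{span}\{1,\ z_i\ (i\in[h]),\ z_iz_j\ (ij\in E)\},\qquad d=1+h+|E|.$$

Trials of team $z$ return independent observations in $[0,1]$ with mean $V(z)$. An instance is *admissible* if

$$\min_{f\in\mathcal Q}\|V-f\|_\infty\le\eta. \tag{1}$$

The allowance $\eta>0$ is supplied. Throughout, $0<\epsilon,\delta\le1/8$ and $K=\epsilon/\eta$. Thus $K$ is the reciprocal of the ratio $\omega$ in Anonymous (2026).

A procedure chooses trials sequentially, may randomize, and stops almost surely. It is *valid* if its output satisfies

$$\mathbb P\{\|\widehat V-V\|_\infty\le\epsilon\}\ge1-\delta \tag{2}$$

on every admissible instance. Opening $s$ distinct teams and running $N$ trials costs $\kappa s+cN$, where $\kappa,c\ge0$ are not both zero. We measure this in units of one directly evaluated team:

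$$\operatorname{Cost}=\inf_{\text{valid}}\ \sup_{\text{admissible}}\ \frac{\mathbb E[\kappa s+cN]}{\kappa+c\,\epsilon^{-2}\log(1/\delta)}. \tag{3}$$

For $c=0$, this is the number of teams that must be opened. Logarithms are natural. The letter $C$ denotes universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## 3 How Many Teams Does a Graph Require?

### 3.1 A spectral cost law

For $F\subseteq E$, let $\lambda(F)$ be the largest eigenvalue of its adjacency matrix $A_F$. Define

$$m_G(K)=\max\{|F|:F\subseteq E,\ \lambda(F)\le K\},\qquad \Phi_G(K)=\frac{h+m_G(K)}{K^2}. \tag{4}$$

**Theorem 1 (Spectral cost law).** *For every graph $G$, every $K\ge3$, and all prices,*

$$\frac1{128}\,e^{\Phi_G(K)/4}\ \le\ \operatorname{Cost}\ \le\ C\,d^3\,e^{C\Phi_G(K)}. \tag{5}$$

*The upper bound is attained by a nonadaptive linear estimator on $\lceil Cd\,e^{C\Phi_G(K)}\rceil$ teams. Independent uniform teams form a suitable support with probability at least $1-2^{-d}$.*

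*Moreover, consider any procedure that, on every admissible instance, selects a team within $\epsilon$ of the best with probability at least $1-\delta$. On some admissible instance it opens at least $\frac14e^{\Phi_G(K)/4}-1$ teams in expectation.*

The lower bounds hold on the instance where every team is a fair coin. A valid procedure pays them even when the model happens to be exact. Appendices A and B prove the theorem. Appendix D extends it to any fixed number of policies per role.

Evaluating the exponent requires no enumeration of teams or subgraphs. Write $A_w$ for the adjacency matrix with edge weights $w$, and consider the semidefinite program

$$\nu_G(K)=\max\Big\{\sum_{e\in E}w_e:\ w\in[0,1]^E,\ A_w\preceq K\,\mathrm{Id}\Big\}. \tag{6}$$

**Proposition 2 (Computation and scaling).** *For $K,t\ge1$,*

$$\Phi_G(K)\le\frac{h+\nu_G(K)}{K^2}\le2\Phi_G(K),\qquad \frac{\Phi_G(K)}{t^2}\le\Phi_G(tK)\le\frac{2\Phi_G(K)}t. \tag{7}$$

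By the second pair of inequalities, a constant factor in the exponent amounts to a constant factor in the attainable precision.

### 3.2 Equal dimension, different cost

For regular and complete bipartite graphs, uniform weights solve (6) (Appendix B.2). Table 1 lists the resulting exponents.

**Table 1: Cost exponents.**

| Interaction graph | Order of $\Phi_G(K)$ |
|---|---|
| Forest or planar graph | $h/K^2$ |
| $\Delta$-regular graph, $\Delta\ge1$ | $h\min(\Delta,K)/K^2$ |
| Complete bipartite, parts $a,b$ | $\big(a+b+\min(ab,K\sqrt{ab})\big)/K^2$ |
| Complete graph, $K\le h$ | $h/K$ |

In a regular graph, interactions raise the order of the exponent only until the degree reaches $K$. A $K$-regular graph is already as hard, in this sense, as the complete graph.

**Corollary 3 (Dimension does not determine cost).** *Along any sequence of graphs, $\operatorname{Cost}$ is polynomially bounded in $d$ if and only if $\Phi_G(K)=O(\log d)$. At $K=\sqrt h$, there are two graph sequences with identical $h$ and $d$ for which $\log\operatorname{Cost}$ has orders $h^{1/4}$ and $h^{1/2}$.*

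The first graph concentrates its edges in a clique, and the second spreads them evenly (Appendix B.5).

## 4 Why Does the Spectral Radius Decide?

### 4.1 Hidden mass determines cost

The residual can erase a model function wherever that function is smaller than the allowance. The relevant quantity is the fraction of the catalogue on which a peak of height $R$ remains visible. For $R>1$, define the *hidden mass*

$$\alpha(R)=\min\{\mu(|f|>1):\ f\in\mathcal Q,\ \|f\|_\infty=R\}. \tag{8}$$

It is at least $2^{-h}$, and rescaling $f$ shows that it is nondecreasing in $R$.

**Proposition 4 (Reduction to hidden mass).** *Let $\mathcal Q$ be any interaction model and let $K>2$.*

*(a) If $K-1<R\le K$, then $\operatorname{Cost}\ge1/(64\,\alpha(R))$. Selecting a team within $\epsilon$ of the best requires at least $(1-\delta)/\alpha(R)-1$ expected openings.*

*(b) If $1<R<K-1$, put $\sigma=1-(1+R)/K$ and*

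$$s_0=\Big\lceil\frac{Cd}{\alpha(R)}\log\frac2{\alpha(R)}\Big\rceil.$$

*With probability at least $1-2^{-d}$, a set $S$ of $s_0$ uniform draws satisfies*

$$\|f\|_\infty\le R\max_{z\in S}|f(z)|\qquad(f\in\mathcal Q). \tag{9}$$

*Any such $S$ supports a valid nonadaptive linear procedure, and*

$$\operatorname{Cost}\le C R^2\sigma^{-2}s_0\log(2s_0). \tag{10}$$

For (a), translate the peak to a random location. A procedure must find the visible set before it can learn the sign of the peak. For (b), a random sample meets all visible sets at once. The two ranges of $R$ meet at $K-1$, which makes exact exponents accessible.

### 4.2 A Remez inequality for every graph

**Theorem 5 (Hidden mass of a graph model).** *For every graph $G$ and every $R>1$,*

$$\tfrac14\Phi_G(R)-\log2\ \le\ \log\frac1{\alpha(R)}\ \le\ C\big(1+\Phi_G(R)\big). \tag{11}$$

*Furthermore, for every $K\ge1$ and $f\in\mathcal Q_G$,*

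$$\|f\|_\infty\le17K\,\|f\|_p,\qquad p=\max\{2,\,5\Phi_G(K)\}. \tag{12}$$

For the lower bound, sum the main effects and the interactions of an extremal subgraph. The spectral constraint keeps the tail of this sum Gaussian up to a $1/R$ fraction of its maximum.

The upper bound must handle every choice of signed coefficients. The dual of (6) assigns a bias $\rho_i$ to each role, with $\sum_i\rho_i^2=O(\Phi_G(K))$, so that few edges at any role have $\rho_i\rho_j<1/K$. These biases produce correlation *at least* $1/K$ on all other edges. Since coefficients can cancel, we need correlation *exactly* $1/K$. A single Cauchy-distributed phase achieves this on all those edges simultaneously (Appendix B.4).

## 5 Exact Exponents

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$I(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r).$$

**Theorem 6 (Sharp cost exponents).** *The following hold as $h\to\infty$, uniformly in the prices, $\epsilon$, and $\delta$.*

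*(a) Fix $K>2$ and $k\ge1$. For the model containing all interactions of order at most $k$,*

$$h^{-1}\log\operatorname{Cost}\to I(\rho),\qquad\text{where }\rho\in(0,1)\text{ solves }T_k(1/\rho)=K-1. \tag{13}$$

*For the complete graph, the limit is $I(\sqrt{2/K})$.*

*(b) Fix $K>2$. For complete bipartite graphs with parts $a,b$ and $a/h\to\beta\in(0,1)$,*

$$h^{-1}\log\operatorname{Cost}\to\min\Big\{\beta I(\rho_1)+(1-\beta)I(\rho_2):\ \rho_1,\rho_2\in(0,1],\ \rho_1\rho_2=\tfrac1{K-1}\Big\}. \tag{14}$$

*(c) For any graph sequence with $(1+\lambda(E))/K\to0$ and $d/(K^2\log d)\to\infty$,*

$$\log\operatorname{Cost}=(1+o(1))\,\frac{d}{2K^2}. \tag{15}$$

As $K\downarrow2$, the limits (13) and (14) tend to $\log2$, the exponent of the whole catalogue. This agrees with the complete-bipartite boundaries of Anonymous (2026), which tend to $\omega=1/2$. Formula (14) gives the entire curve below that boundary. For long paths, (15) gives $\log\operatorname{Cost}\sim h/K^2$. Appendix C contains the proofs.

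## 6 Related Work

The cost model and the use of minimum-$\ell_1$ reconstruction follow Anonymous (2026). Proposition 3 of that paper uses cancelling residuals to obstruct the omission of one fixed team. Our lower bound randomizes this construction over translations.

Du et al. (2020) and Lattimore et al. (2020) prove exponential lower bounds for specially constructed features. The latter also bound query complexity for given features through a minimum over all supports, which they do not evaluate. Barvinok (2014) constructs sets satisfying (9) with size depending only on $d$ and $R$. For additive set functions, the edgeless case here, polynomially many queries force amplification of order at least $\sqrt{h/\log h}$ (Chierichetti et al., 2015; Feige et al., 2017). Those proofs also hide a randomly placed peak. Van Doornmalen et al. (2026) study uniform estimation of exactly low-degree polynomials.

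The ingredients of Proposition 4 are known. Discretization implies Remez inequalities by translation (Temlyakov & Tikhonov, 2017), and norm comparisons such as (12) imply discretization (Kosov & Temlyakov, 2023). Our contribution is to determine these quantities for every graph.

Becker et al. (2023) show that $C(k,\zeta)(1+\zeta)^h$ points discretize degree-$k$ polynomials with a constant at most $\exp\{O_k((\zeta^{-1}\log\zeta^{-1})^k)\}$, and that exponentially many points are necessary. Their setting includes complex polynomials and general grids. For real polynomials on the Boolean cube, Appendix C.1 gives the exact trade-off: the smallest set satisfying (9) has size $e^{(I(\rho)+o(1))h}$, where $T_k(1/\rho)=R$. Restricting a polynomial to a line of biases, as we do there, is a standard device usually credited to Figiel.

Latała (1999) gives two-sided moment estimates for a quadratic chaos with given coefficients, and Meller (2026) treats every order. Lemma 9 below is a form of the lower half of Latała's estimate. Theorem 5 requires the further step of optimizing over all coefficients supported on $G$.

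## 7 Discussion

For a proposed graph and allowance, program (6) indicates whether simultaneous evaluation can be affordable before any team is opened. Each reported value then requires one linear program, of size polynomial in $d$ and the support. Careful support selection and adaptivity can still matter in small catalogues. By Proposition 4, at fixed interaction order they gain at most polynomial factors, after a small relative change in $K$.

The results have three limits. The constant $C$ in the exponent of (5) is large and unoptimized. The polynomial prefactor leaves the regime $\Phi_G(K)=o(\log d)$ unresolved on finer scales. Finally, the spectral formula concerns pairwise models, and we have no counterpart for arbitrary hypergraphs. All guarantees are conditional on (1).

## 8 Conclusion

Under model error, the cost exponent of a pairwise catalogue is set by its largest subgraph of spectral radius at most $\epsilon/\eta$. The same exponent governs prepared teams and trials. It bounds every adaptive procedure from below, and uniformly random teams attain it.

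## A FROM HIDDEN MASS TO COST

We prove Proposition 4. Write $xz$ for the coordinatewise product. Every interaction model is invariant under $f\mapsto f(x\,\cdot)$.

### A.1 Lower bounds

Let $f$ attain (8), with its sign chosen so that $\max f=R$. Put $D=\{|f|>1\}$, $\alpha=\mu(D)$, and

$$g=\eta\,(f+\operatorname{sign}f)\,\mathbf 1_D.$$

Then $\|g-\eta f\|_\infty\le\eta$ and $\max g=\|g\|_\infty=\eta(R+1)\in(\epsilon,2\epsilon]$. For each team $x$, the Bernoulli instances with means

$$V_x^\pm(z)=\tfrac12\pm g(xz)\in[\tfrac14,\tfrac34]$$

are therefore admissible. Let $\mathbb P_0$ denote the instance with all means $1/2$. The three instances agree outside $xD$. Since $\|V_x^+-V_x^-\|_\infty>2\epsilon$, no output is correct for both signs.

**Openings.** Transcripts that avoid $xD$ have the same law under all three instances, and each is wrong for at least one sign. Hence $\mathbb P_0(\text{avoid }xD)\le2\delta$. A fixed team lies in $xD$ for an $\alpha$ fraction of all $x$. Averaging over $x$ gives

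$$\alpha\,\mathbb E_0s\ge1-2\delta\ge\tfrac34.$$

**Trials.** Let $N_z$ count the trials of team $z$, and let $\mathrm{kl}$ be binary relative entropy. For a Bernoulli instance $V'$ and an event $\mathcal E$ determined at stopping, Lemma 1 of Kaufmann et al. (2016) states

$$\sum_z\mathbb E_0[N_z]\,\mathrm{kl}\big(\tfrac12,V'(z)\big)\ge\mathrm{kl}\big(\mathbb P_0(\mathcal E),\mathbb P_{V'}(\mathcal E)\big).$$

For one of the two signs, the event that the output is correct for $V_x^\pm$ has $\mathbb P_0$-probability at most $1/2$. With this choice, the right side is at least

$$\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta.$$

For $|u|\le2\epsilon\le1/4$, we have $\mathrm{kl}(\frac12,\frac12+u)=-\frac12\log(1-4u^2)\le\frac{32}3\epsilon^2$. Only teams in $xD$ contribute to the left side. Averaging over $x$ yields

$$\alpha\,\mathbb E_0N\ge\frac{\log(1/\delta)}{64\epsilon^2}.$$

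Both bounds hold on the same instance, so $\operatorname{Cost}\ge1/(64\alpha)$.

**Selection.** Under $V_x^+$, every team within $\epsilon$ of the best lies in $xD$. The event that the procedure neither samples nor returns a member of $xD$ has the same probability under $V_x^+$ and $\mathbb P_0$. That probability is at most $\delta$. Averaging gives $\alpha(\mathbb E_0s+1)\ge1-\delta$.

### A.2 Upper bound

We use the net theorem (Blumer et al., 1989). For a set family of VC dimension at most $d$, a sample of $Ca^{-1}\{d\log(2/a)+\log(2/b)\}$ independent draws meets every member of measure at least $a$, with probability at least $1-b$.

Since $\mathcal Q$ contains constants, the sets $\{f>1\}$ are positivity sets of a $d$-dimensional linear space. Their VC dimension is at most $d$. If $\|f\|_\infty=R$, one of $\{f>1\}$ and $\{-f>1\}$ has measure at least $\alpha(R)/2$. Take $a=\alpha(R)/2$ and $b=2^{-d}$. With probability at least $1-2^{-d}$, every such $f$ then has $\max_S|f|>1$. Homogeneity gives (9).

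Fix a set $S$ satisfying (9). By Hahn–Banach, each target $x$ has weights $w_x\in\mathbb R^S$ with $\sum_z|w_{xz}|\le R$ and $f(x)=\sum_{z\in S}w_{xz}f(z)$ for all $f\in\mathcal Q$. Run

$$\Big\lceil\frac{R^2}{2\sigma^2\epsilon^2}\log\frac{2s_0}\delta\Big\rceil$$

trials at each member of $S$. By Hoeffding's inequality, with probability at least $1-\delta$ all sample means $\overline Y_z$ have error at most $\sigma\epsilon/R$. On this event, $\widehat V(x)=\sum_zw_{xz}\overline Y_z$ satisfies

$$|\widehat V(x)-V(x)|\le(1+R)\eta+\sigma\epsilon=\epsilon$$

for every $x$. Counting openings and trials proves (10). ∎

## B THE SPECTRAL LAW: FULL PROOF

We drop the subscript $G$. Write $f\in\mathcal Q_G$ as

$$f=a_0+f_1+f_2,\qquad f_1(z)=\sum_ia_iz_i,\qquad f_2(z)=\sum_{ij\in E}a_{ij}z_iz_j,$$

and use the same formulas on $\mathbb R^h$. Set $a_{ji}=a_{ij}$, with $a_{ij}=0$ off the edges. The Euclidean norm of a vector is $|u|_2$.

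### B.1 A subgraph hides a peak

**Lemma 7.** *Let $F\subseteq E$, $n=h+|F|$, and $H_F(z)=\sum_iz_i+\sum_{ij\in F}z_iz_j$. If $|t|\lambda(F)<1$, then*

$$\mathbb E_\mu e^{tH_F}\le\exp\frac{t^2n}{2(1-|t|\lambda(F))}.$$

*Proof.* Let $g$ be a standard Gaussian vector. Each power of $H_F$ has nonnegative coefficients. Each monomial moment of uniform signs lies between zero and the corresponding moment of $g$. Expanding the exponential gives $\mathbb Ee^{tH_F(z)}\le\mathbb Ee^{|t|H_F(g)}$. The Gaussian series converges because $A_F$ has operator norm $\lambda=\lambda(F)<1/|t|$.

For $t\ge0$,

$$\log\mathbb Ee^{tH_F(g)}=\frac{t^2}2\mathbf 1^\top(\mathrm{Id}-tA_F)^{-1}\mathbf 1+\frac12\sum_{j\ge2}\frac{t^j\operatorname{tr}A_F^j}j.$$

The first term is at most $t^2h/(2(1-t\lambda))$. Since $\operatorname{tr}A_F^j\le2|F|\lambda^{j-2}$, the second is at most $t^2|F|/(2(1-t\lambda))$. ∎

Choose $F$ attaining $m(R)$ and put $f=RH_F/n$, so that $\|f\|_\infty=R$. Chernoff's bound with $t=1/(2R)$ gives

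$$\mu(|f|>1)\le2e^{-tn/R+t^2n}=2e^{-\Phi(R)/4}.$$

This is the lower bound in (11).

### B.2 Rounding and duality

*Proof of Proposition 2.* Clearly $m(K)\le\nu(K)$. Let $w$ attain $\nu(K)$. Applying Perron–Frobenius to each component of its support gives a strictly positive vector $v$ with $A_wv\le Kv$ coordinatewise. Maximize $\sum_ew'_e$ over the polytope

$$\{w'\in[0,1]^E:\ A_{w'}v\le Kv\}.$$

The optimum is at least $\nu(K)$. There are only $h$ constraints besides the box, so an optimal vertex has at most $h$ fractional coordinates. Its coordinates equal to one form an edge set $F$ with $|F|\ge\nu(K)-h$ and $A_Fv\le Kv$. Since $v>0$, the last inequality implies $\lambda(F)\le K$. Hence

$$m(K)\le\nu(K)\le m(K)+h, \tag{16}$$

which proves the first pair of inequalities in (7). The second pair follows because $m$ is nondecreasing and $\nu(tK)\le t\nu(K)$, as dividing the weights by $t$ shows. ∎

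In Table 1, forests and planar graphs have $|E|\le3h$. For a $\Delta$-regular graph, testing (6) on $\mathbf 1$ gives $\nu\le\frac h2\min(\Delta,K)$. For a complete bipartite graph, testing on the vector with entries $a^{-1/2}$ and $b^{-1/2}$ on the two parts gives $\nu\le\min(ab,K\sqrt{ab})$. Uniform weights attain both bounds.

**Lemma 8 (Role biases).** *For $K\ge1$, there is $\rho\in[1/K,1]^h$ with $|\rho|_2^2\le5\Phi(K)$ and the following property. Call an edge $ij$ light if $K\rho_i\rho_j<1$. Then each role $i$ meets at most $K^2\rho_i^2$ light edges.*

*Proof.* Small positive weights are strictly feasible in (6), so strong duality holds with attainment:

$$\nu(K)=\min_{Y\succeq0}\Big\{K\operatorname{tr}Y+\sum_{ij\in E}(1-2Y_{ij})_+\Big\}.$$

Take an optimal $Y$. Let $E_0=\{ij\in E:Y_{ij}<1/4\}$, with degrees $\deg_0(i)$. Then $K\operatorname{tr}Y+|E_0|/2\le\nu(K)$. Define

$$\rho_i^2=\min\Big\{1,\ \frac{1+4KY_{ii}+\deg_0(i)}{K^2}\Big\}.$$

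By (16),

$$K^2|\rho|_2^2\le h+4K\operatorname{tr}Y+2|E_0|\le h+4\nu(K)\le5(h+m(K)).$$

Suppose $ij$ is light. Both biases are at least $1/K$, so neither equals one, and the cap is inactive at both endpoints. Therefore

$$1>K\rho_i\rho_j\ge4\sqrt{Y_{ii}Y_{jj}}\ge4Y_{ij},$$

and $ij\in E_0$. A role that meets a light edge thus meets at most $\deg_0(i)\le K^2\rho_i^2$ of them. ∎

### B.3 Biased sampling

**Lemma 9.** *Let $p\ge2$, $U_p=\{u\in[-1,1]^h:|u|_2^2\le p\}$, and $r_i=(\sum_ja_{ij}^2)^{1/2}$. For $u,v\in U_p$,*

$$|f_1(u)|\le e\|f\|_p,\qquad|f_2(u)-f_2(v)|\le2e\|f\|_p,\qquad\sum_i|u_i|r_i\le4\sqrt2\,e\|f\|_p.$$

*Proof.* Let $L$ be a probability density under $\mu$ with $\mathbb EL^2\le e^p$. Interpolation between $L^1$ and $L^2$ gives $\|L\|_{p/(p-1)}\le(\mathbb EL^2)^{1/p}\le e$. By Hölder's inequality,

$$|\mathbb E[Lf]|\le e\|f\|_p. \tag{17}$$

The density $\prod_i(1+u_iz_i)$ has second moment $\prod_i(1+u_i^2)\le e^p$, so $|f(u)|\le e\|f\|_p$ on $U_p$. Taking odd and even parts gives the same bound for $|f_1(u)|$ and $|a_0+f_2(u)|$. The first two claims follow.

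For the third, fix $W\subseteq[h]$. For $i\in W$, put $X_i=\sum_{j\notin W}a_{ij}z_j$. With $\operatorname{sign}0=0$, define

$$L_\pm=\prod_{i\in W}\big(1\pm|u_i|\operatorname{sign}(X_i)z_i\big).$$

Conditioning on the coordinates outside $W$ shows that these are densities with second moment at most $e^p$. Only monomials with exactly one index in $W$ survive in their difference. Since $\mathbb E\operatorname{sign}X_i=0$,

$$\sum_{i\in W}|u_i|\,\mathbb E|X_i|=\tfrac12\mathbb E[(L_+-L_-)f]\le e\|f\|_p.$$

Khinchin's inequality gives $\mathbb E|X_i|\ge2^{-1/2}(\sum_{j\notin W}a_{ij}^2)^{1/2}$ (Szarek, 1976). Now choose $W$ uniformly. Role $i$ belongs to $W$ with probability $1/2$. Given this, the expected square root is at least $r_i/2$, by convexity of the Euclidean norm. Averaging proves the claim. ∎

### B.4 Equalizing the correlations

*Proof of (12).* After a translation, assume $|f(\mathbf 1)|=\|f\|_\infty$. Take $\rho$ from Lemma 8, so that $\rho\in U_p$. Let $\xi$ be a standard Cauchy variable, and set

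$$u_i=\rho_i\cos\big(\xi\log(\sqrt K\rho_i)\big),\qquad v_i=\rho_i\sin\big(\xi\log(\sqrt K\rho_i)\big).$$

Both vectors always lie in $U_p$, and

$$u_iu_j-v_iv_j=\rho_i\rho_j\cos\big(\xi\log(K\rho_i\rho_j)\big).$$

The identity $\mathbb E\cos(\xi t)=e^{-|t|}$ now gives

$$Z_{ij}:=K\,\mathbb E[u_iu_j-v_iv_j]=\min\{1,(K\rho_i\rho_j)^2\}. \tag{18}$$

Thus $Z_{ij}=1$ on every edge that is not light, and $0\le Z_{ij}<1$ on light edges. By Lemma 9,

$$\Big|\sum_{ij\in E}a_{ij}Z_{ij}\Big|=K\,\big|\mathbb E[f_2(u)-f_2(v)]\big|\le2eK\|f\|_p.$$

For the remainder, apply Cauchy–Schwarz at each role, followed by Lemmas 8 and 9:

$$\Big|\sum_{ij\in E}a_{ij}(1-Z_{ij})\Big|\le\sum_{ij\text{ light}}|a_{ij}|\le\frac12\sum_iK\rho_ir_i\le2\sqrt2\,eK\|f\|_p.$$

Finally, $\mathbf 1/K\in U_p$, so $|f_1(\mathbf 1)|\le eK\|f\|_p$, and $|a_0|\le\|f\|_p$. Adding the four bounds gives

$$|f(\mathbf 1)|\le\big(1+(3+2\sqrt2)e\big)K\|f\|_p\le17K\|f\|_p.\qquad∎$$

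*Proof of the upper bound in (11).* For a homogeneous multilinear polynomial of degree $j$, hypercontractivity gives $\|f_j\|_{2p}\le\big(\frac{2p-1}{p-1}\big)^{j/2}\|f_j\|_p$ (Bonami, 1970). For $p\ge2$ the factor is at most $3^{j/2}$. Odd and even parts give $\|f_1\|_p\le\|f\|_p$ and $\|f_2\|_p\le2\|f\|_p$. Summing, and then applying Paley–Zygmund to $|f|^p$, we obtain for $f\ne0$

$$\|f\|_{2p}\le9\|f\|_p,\qquad\mu\big(|f|>\tfrac12\|f\|_p\big)\ge\tfrac12\,81^{-p}. \tag{19}$$

Let $\|f\|_\infty=R\ge34$. Applying (12) with $K=R/34$ gives $\|f\|_p\ge2$ for some $p$ with $2\le p\le2+5\cdot34^2\Phi(R)$. Then (19) yields $\mu(|f|>1)\ge\frac12\,81^{-p}$. If $R<34$, use $\alpha(R)\ge2^{-h}$ and $h\le34^2\Phi(R)$. This completes the proof of Theorem 5. ∎

### B.5 Proofs of Theorem 1 and Corollary 3

Proposition 4(a) with $R=K$, together with (11), gives both lower bounds in Theorem 1.

For the upper bound, take $R=\min\{K/2,\sqrt d\}$. Then $1<R<K-1$ and $\sigma\ge1/6$. Since $\Phi(K/2)\le4\Phi(K)$ and $\Phi(\sqrt d)\le1$, inequality (11) gives $s_0\le Cd\,e^{C\Phi(K)}$. Substituting this and $R^2\le d$ into (10) proves (5).

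The first claim of Corollary 3 is immediate from (5). For the second, let $j$ be even, $h=j^4$, and $K=j^2$. Let $G_1$ be a clique on $j^3$ roles, with the other roles isolated. Then $\nu_{G_1}(K)=j^5/2$, so $\Phi_{G_1}(K)\asymp j$. Obtain $G_2$ from a $j^2$-regular graph on $h$ roles by deleting edges until $\binom{j^3}2$ remain. Its spectral radius is at most $K$, so $\Phi_{G_2}(K)\asymp j^2$. Both exponents dominate $\log d$. ∎

## C EXACT EXPONENTS

### C.1 Complete and complete bipartite models

Let $\theta(R)$ be the limit in (13) or (14), with $R$ in place of $K-1$. It is continuous on $(1,\infty)$. We show that

$$h^{-1}\log(1/\alpha(R))\to\theta(R)\qquad\text{for each fixed }R>1. \tag{20}$$

Since $d$ is polynomial in $h$, parts (a) and (b) then follow from Proposition 4 by letting $R$ approach $K-1$ from each side.

The same argument determines the smallest set satisfying (9). Appendix A.2 supplies a set of size $e^{(\theta(R)+o(1))h}$. Conversely, any such set supports a valid procedure for every $K>R+1$.

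**Constructing a peak.** In case (a), take $f=T_k(\bar z/\rho)$, where $\bar z$ is the coordinate average and $T_k(1/\rho)=R$. Then $\|f\|_\infty=R$, and Chernoff's bound gives

$$\mu(|f|>1)\le\mu(|\bar z|>\rho)\le2e^{-hI(\rho)}.$$

In case (b), let $f$ be $R$ times the product of the two block averages. These averages take at most $(h+1)^2$ pairs of values $(r_1,r_2)$, each with probability at most $e^{-aI(r_1)-bI(r_2)}$. Summing over pairs with $|r_1r_2|>1/R$ gives $\mu(|f|>1)\le e^{-h\theta(R)+o(h)}$.

**Excluding a narrower peak.** Suppose that along a subsequence $f(\mathbf 1)=\|f\|_\infty=R$, while $D=\{|f|>1\}$ has measure at most $e^{-h\theta'}$ for some $\theta'>\theta(R)$.

For $r\in[-1,1]^h$, let $\mu_r$ be the product law with means $r_i$. Under $\mu_r$, the variable $\log(d\mu_r/d\mu)$ has mean $\sum_iI(r_i)$. Its variance is at most $h$, because $x\log^2x\le1$ on $[0,2]$. Chebyshev's inequality gives

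$$\mu_r(D)\le\mu(D)\exp\Big\{\sum_iI(r_i)+h^{2/3}\Big\}+h^{-1/3}.$$

For any fixed $\theta''<\theta'$, it follows that

$$|f(r)|=|\mathbb E_{\mu_r}f|\le1+R\mu_r(D)=1+o(1) \tag{21}$$

uniformly over $r$ with $\sum_iI(r_i)\le h\theta''$.

In case (a), choose $\rho'\in(\rho,1)$ with $I(\rho')<\theta'$. The polynomial $t\mapsto f(t\mathbf 1)$ has degree at most $k$ and is bounded by $1+o(1)$ on $[-\rho',\rho']$. A polynomial of degree at most $k$ bounded by one on $[-1,1]$ is bounded by $|T_k|$ outside that interval. Hence $R\le(1+o(1))T_k(1/\rho')$, which contradicts $T_k(1/\rho')<R$.

In case (b), at least one coordinate of a minimizing pair is below one. Increase it slightly to obtain $\rho_1'\rho_2'>1/R$ with $\beta I(\rho_1')+(1-\beta)I(\rho_2')<\theta'$. On vectors constant within each block, $f$ is affine in each of the two block values. Extrapolating (21) in each variable gives $R\le(1+o(1))/(\rho_1'\rho_2')$, again a contradiction. This proves (20). ∎

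### C.2 Graphs of small spectral radius

Put $n=d-1$, $H=H_E$, $\lambda=\lambda(E)$, and $\bar\lambda=1+\lambda$. We show that, for any sequence $R\in[K/2,K]$,

$$\log(1/\alpha(R))=(1+o(1))\,n/(2R^2). \tag{22}$$

To deduce (15), apply Proposition 4 with $R=K$ and with $R=(1-\gamma)K$, then let $\gamma\downarrow0$. Eventually $K\le\sqrt d$, so the other factors in (10) contribute only $O_\gamma(\log d)$ to the logarithm.

Lemma 7 with $F=E$ and $t=1/R$ gives the lower bound in (22). For the upper bound, fix $\gamma\in(0,1)$ and set

$$t=(1+\gamma)/R,\qquad\psi=t^2n/2.$$

Then $t\bar\lambda\to0$ and $\psi/\log d\to\infty$. Suppose that along a subsequence $f(\mathbf 1)=\|f\|_\infty=R$ and $D=\{|f|>1\}$ satisfies $\mu(D)\le e^{-(1+\gamma)^2\psi}$. Since $\gamma$ is arbitrary, a contradiction will prove (22).

**The coefficients are small.** We have $\frac12\,81^{-\psi/5}>\mu(D)$ eventually, so (19) forces $\|f\|_{\psi/5}<2$. Doubling the exponent five times gives $\|f\|_{4\psi}=O(1)$.

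Apply Lemma 9 with $p=4\psi$, first to $u_i=t\operatorname{sign}a_i$ and then to $u_i=t\sqrt{\deg i}$. Both lie in $U_p$, because $\deg i\le\lambda^2$ and $\sum_i\deg i\le2n$. With Cauchy–Schwarz at each role, this gives

$$|a_0|+t\sum_i|a_i|+t\sum_{ij\in E}|a_{ij}|=O(1). \tag{23}$$

**Two laws with nearly equal feature means.** Every subgraph has average degree at most $\lambda$. We can therefore order the roles so that each set $\mathcal N_i$ of earlier neighbors has size at most $\lambda$. Define

$$y_i=1+\sum_{j\in\mathcal N_i}z_j,\qquad L_\pm=\prod_i(1\pm ty_iz_i).$$

Since $|ty_i|\le t\bar\lambda<1$, these are densities of laws $\pi_\pm$. Under $\pi_\pm$, coordinate $z_i$ has conditional mean $\pm ty_i$ given its predecessors. For $j<i$,

$$\mathbb E_\pm z_i=\pm t\Big(1+\sum_{l\in\mathcal N_i}\mathbb E_\pm z_l\Big),\qquad\mathbb E_\pm z_iz_j=\pm t\Big(\mathbb E_\pm z_j+\sum_{l\in\mathcal N_i}\mathbb E_\pm z_lz_j\Big).$$

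The largest absolute value $b$ of these moments satisfies $b\le t(1+\bar\lambda b)$, so $b\le2t$. Substituting back shows that every nonconstant model feature has mean $\pm t(1+O(t\bar\lambda))$. By (23),

$$\tfrac12(\mathbb E_+f-\mathbb E_-f)=t(R-a_0)+o(1)=1+\gamma+o(1). \tag{24}$$

**Both laws avoid $D$.** Since $\sum_iy_iz_i=H$ and $|ty_i|=o(1)$,

$$L_\pm\le\exp\{\pm tH-(1-o(1))t^2|y|_2^2/2\}\le e^{\pm tH}.$$

The function $z\mapsto|y|_2$ is convex and has mean square $n$ under $\mu$. It is $\bar\lambda$-Lipschitz, because the matrix defining $y$ lies entrywise between zero and $A_E$. By Talagrand (1988), a convex $\bar\lambda$-Lipschitz function of uniform signs deviates from its median by more than $u$ with probability at most $4e^{-u^2/(C\bar\lambda^2)}$. In particular, the median here is $\sqrt n+O(\bar\lambda)$.

The event $\mathcal E=\{|y|_2<(1-\sqrt{t\bar\lambda})\sqrt n\}$ consequently has $\mu(\mathcal E)\le Ce^{-\psi/(Ct\bar\lambda)}$. Lemma 7 gives $\mathbb EL_\pm^2\le e^{O(\psi)}$, so Cauchy–Schwarz yields $\pi_\pm(\mathcal E)\le e^{-\psi}$ eventually.

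Outside $\mathcal E$, we have $L_\pm\le e^{\pm tH-(1-o(1))\psi}$. Hölder's inequality and Lemma 7 give

$$\pi_\pm(D\setminus\mathcal E)\le e^{-(1-o(1))\psi}\,\|e^{\pm tH}\|_{1+\gamma}\,\mu(D)^{\gamma/(1+\gamma)}\le e^{-(\gamma^2-o(1))\psi}.$$

As $R\le\sqrt d$ and $\psi/\log d\to\infty$, it follows that $R\pi_\pm(D)\to0$. Therefore $|\mathbb E_\pm f|\le1+o(1)$, contradicting (24). ∎

## D MORE THAN TWO POLICIES PER ROLE

Let the catalogue be $\mathbb Z_q^h$. Let the model consist of sums of functions of single roles and of adjacent pairs, and let $d$ be its dimension. Then Theorem 1 holds with $C$ depending on $q$.

Appendix A uses only translation invariance and the presence of constants, so it applies unchanged. It remains to prove (11) for the corresponding hidden mass $\alpha_q$.

For the lower bound, replace each sign in Lemma 7 by a variable equal to $+1$ on one policy, $-1$ on another, and zero elsewhere. Its moments also lie between zero and the Gaussian moments.

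For the upper bound, let $|f(x)|=\|f\|_\infty=R$. Draw policies $\phi_i^+$ and $\phi_i^-$ independently for each role:

- $\phi_i^-$ is uniform among policies other than $x_i$.
- $\phi_i^+$ equals $x_i$ with probability $2/q$, and is otherwise uniform among the rest.

The function $f_\phi(z)=f(\phi_1^{z_1},\dots,\phi_h^{z_h})$ belongs to the binary model $\mathcal Q_G$. When $z$ is uniform, its argument is a uniform team.

The polynomial $r\mapsto\mathbb E_\phi f_\phi(r\mathbf 1)$ has degree at most two. It is the mean of $f$ when each role independently takes $x_i$ with probability $(1+r)/q$ and is otherwise uniform among the rest. Its value at $r=q-1$ is therefore $f(x)$. Chebyshev extrapolation from $[-1,1]$ gives $R\le2q^2\,\mathbb E\|f_\phi\|_\infty$.

Since $\|f_\phi\|_\infty\le R$, we have $\|f_\phi\|_\infty\ge R/(4q^2)$ with probability at least $1/(4q^2)$. Hence

$$\alpha_q(R)\ge\frac1{4q^2}\,\alpha\Big(\frac R{4q^2}\Big)\qquad(R>4q^2).$$

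For smaller $R$, use $\alpha_q(R)\ge q^{-h}$ and $h\le16q^4\Phi_G(R)$. Theorem 5 and (7) now give $\log(1/\alpha_q(R))\le C_q(1+\Phi_G(R))$, and the argument of Appendix B.5 completes the proof. ∎
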